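# Constraint Tightening and Competitive Convergence in Linear Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between feasible region and convergence in Stochastic Model Predictive Control is studied for linear systems with conditional chance constraints, hard input constraints, and zero mean i.i.d. disturbances of compact convex support. We assume that a stabilizing linear feedback satisfies the constraints near its minimal robust positively invariant set. For any compact convex robust control invariant set $C$ containing that set in its interior, and any horizon, we derive a scheme that is feasible on all of $C$.

Along every disturbance sequence, the scheme reaches a terminal set within a constant multiple of the time needed by the fastest trajectory that is robustly safe for $C$, even one chosen in hindsight. For a fixed contraction parameter of the terminal set, the factor can be made logarithmic in the number of inputs, which is asymptotically optimal. If the maximal robust control invariant set is bounded and is used as $C$, no admissible controller has a larger region of attraction in probability. For full-dimensional disturbances, the minimal invariant set is mean-square exponentially stable on all of $C$. The online problem is convex, and is a quadratic program if $C$ is a polytope.

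## I. Introduction

Stochastic Model Predictive Control (SMPC) uses the distribution of the disturbance to operate a plant closer to its limits than a worst-case design allows. Part of this gain is usually given back in order to prove closed-loop properties. Two problems arise: to guarantee convergence, and to do so on as large a set as the constraints permit.

The first problem is commonly treated with a shifted candidate solution. The tightening of Kouvaritakis et al. [2] keeps this candidate feasible for all disturbances. Korda et al. [3] instead confine the successor state to a control invariant set. This gives the largest feasible region, but no convergence guarantee. Lorenzen, Dabbene, Tempo and Allgöwer [1] combine the two ideas. Their main theorem states that the minimal robust positively invariant (RPI) set of the LQ controller is asymptotically stable in probability. Its region of attraction depends on the horizon and the terminal constraint, and the proof waits for a long run of feasible candidates. Muñoz-Carpintero and Cannon [4] extend this argument to input-to-state stable closed loops. Their bound on the expected entry time is exponential in the length of the run. Recent performance results such as [5] also use a terminal constraint.

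The second problem has mostly been studied without probabilities. Contractive sets approximate the maximal domain from inside [6], and they can be built into short-horizon MPC [7]. Interpolating control [8] uses the interpolation coefficient between two invariant sets as a Lyapunov function. For compact constraints and under an interior condition, Liu and Ozay [9] show that robust backward reachable sets converge exponentially to the maximal robust control invariant set. Worst-case arguments cannot in general cover the boundary of that set, where an adversarial disturbance may hold the state forever. They also do not compare convergence times along the disturbance sequence that actually occurs. Comparisons with hindsight have been studied for quadratic costs [10], [11].

The main contribution of this paper is an SMPC scheme that admits such a comparison. It works on any compact convex robust control invariant set $C$ around the minimal RPI set, under the disturbance and interior assumptions of [1]. It needs no terminal constraint, candidate solution or LQ-optimal gain.

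- For every initial state in $C$ and every disturbance sequence, the settling time is at most $\lceil\Gamma\tau^*\rceil$. Here $\tau^*$ is the best settling time in hindsight among trajectories that are robustly safe for $C$ (Theorem 1).
- The probability of convergence is maximal among all admissible controllers that remain in $C$. If $C$ is the maximal robust control invariant set, these are all admissible controllers. Full-dimensional disturbances give mean-square exponential stability on all of $C$ (Theorem 2).
- For $m$ inputs and a fixed contraction parameter $\rho$ of the terminal set, one can achieve $\Gamma=(1+o(1))\ln m/\ln\rho$ as $m\to\infty$. In general, no causal controller can guarantee a factor below $1+\ln m/\ln\rho$ (Theorem 3).

We also give a semiglobal result for unbounded domains. An example shows that the scheme of [1] can fail to converge from an open subset of its feasible region, on which the present scheme converges.

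The first step constraint is taken from [3], the level function from [8], and the form of the cost from [12]. The geometric growth of the level is closely related to the argument of [9]. To our knowledge, the use of a centering constraint to follow all safe trajectories at once is new, as are the resulting comparison and its lower bound.

Section II states the problem and Section III derives the algorithm. Section IV proves its properties. Section V covers the implementation and the example, and Section VI concludes.

*Notation.* $[H]_j$ and $[h]_j$ denote a row and an entry, and $\|x\|_Q^2=x^\top Qx$. The distance from $x$ to a set $X$ is $\|x\|_X$. We write $\oplus$ for the Minkowski sum and $X\ominus Y=\{z\mid z+y\in X\ \forall y\in Y\}$. Interior, relative interior and closure are $\operatorname{int}X$, $\operatorname{ri}X$ and $\overline X$. The vector of ones is $\mathbf 1$ and the unit vectors are $e_i$.

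## II. Problem Setup

This section introduces the plant and the trajectories against which the scheme is compared.

### A. System Dynamics, Constraints, and Objective

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

**Assumption 1 (Disturbance).** The $w_k$ are i.i.d. with zero mean and compact convex support $\mathbb W\subset\mathbb R^n$.

The set $\mathbb W$ may have empty interior, so a disturbance matrix $B_w$ as in [1] is covered. The mean lies in the relative interior of the convex support. Hence $0\in\operatorname{ri}\mathbb W$ and
$$p_0:=\mathbb P\{w_k\in\tfrac12\mathbb W\}>0.$$

For a given $x_0$, a *controller* chooses $u_k$ as a Borel function of $w_0,\dots,w_{k-1}$. This includes state feedback with memory. A controller is *admissible* if, almost surely and for all $k$ and $j$,
$$\mathbb P\{[H]_jx_{k+1}\le[h]_j\mid w_0,\dots,w_{k-1}\}\ge1-[\varepsilon]_j,\qquad Gu_k\le g, \tag{2}$$
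where $[\varepsilon]_j\in[0,1)$. For state feedback, these are the constraints of [1], since the multi-step versions follow from the tower property.

Let $[\eta]_j$ be the largest $a$ with $\mathbb P\{[H]_jw_k\le[h]_j-a\}\ge1-[\varepsilon]_j$. By independence, (2) is equivalent to $(x_k,u_k)\in\mathbb Y$, where
$$\mathbb Y=\{(x,u)\mid H(Ax+Bu)\le\eta,\ Gu\le g\}. \tag{3}$$

Fix $K$ such that $A_{cl}=A+BK$ is Schur. The minimal closed RPI set under $u=Kx$ is the compact convex set
$$\mathbb X_\infty=\Big\{\sum_{i\ge0}A_{cl}^iw_i\ \Big|\ w_i\in\mathbb W\Big\}.$$
Distances are measured in a norm, with closed unit ball $\mathbb B$, for which $\|A_{cl}\|\le\lambda$ with $\lambda\in(0,1)$.

A trajectory *converges* if $\|x_k\|_{\mathbb X_\infty}\to0$. The attractivity condition in the definition of asymptotic stability in probability in [1] is equivalent to almost sure convergence. The *region of attraction* is therefore the set of initial states from which the closed loop converges almost surely.

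For a weight $M\succ0$, performance is measured by
$$\mathcal R_t=\mathbb E\sum_{k<t}\|u_k-Kx_k\|_M^2.$$
If $K$ is LQ-optimal for $Q,R\succ0$, with Riccati solution $P$, and $M=R+B^\top PB$, then completing the square gives
$$\mathbb E\Big\{\sum_{k<t}\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)+\|x_t\|_P^2\Big\}=\|x_0\|_P^2+t\,\mathbb E\|w_0\|_P^2+\mathcal R_t. \tag{4}$$
In this case $\mathcal R_t$ is the excess over the unconstrained optimal cost.

### B. Invariant Sets and Safe Trajectories

Let
$$\operatorname{Pre}(X)=\{x\mid\exists u:\ (x,u)\in\mathbb Y,\ Ax+Bu\in X\ominus\mathbb W\}.$$
A set is *robust control invariant* (RCI) if $X\subseteq\operatorname{Pre}(X)$. The convex hull of a union of RCI sets is RCI. Every RCI set lies in $C^\infty=\bigcap_i\operatorname{Pre}^i(\mathbb R^n)$.

**Assumption 2 (Invariant Sets).**

(a) $\mathbb X_\infty$ lies in the interior of $\mathbb X_K=\{x\mid(x,Kx)\in\mathbb Y\}$.

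(b) $C$ is a compact convex RCI set with $\mathbb X_\infty\subset\operatorname{int}C$.

Part (a) follows from [1, Assumption 2]. It makes $\mathbb X_\infty\oplus d\mathbb B$ RCI for small $d>0$. Part (b) is then a design choice, because every compact RCI set is contained in such a $C$. This applies in particular to the feasible region of [1].

For $x\in C$, the set of safe nominal successors is
$$\mathbb Z(x)=\{Ax+Bu\mid(x,u)\in\mathbb Y\}\cap(C\ominus\mathbb W). \tag{5}$$
It is nonempty, compact and convex, and has dimension at most $m$. The graph of $\mathbb Z$ is closed and convex.

**Definition 1 (Safe Trajectory).** Let $\mathbf w=(w_0,w_1,\dots)$ be a sequence in $\mathbb W$. A sequence $(x'_k)$ in $C$ is *safe for* $\mathbf w$ if $x'_{k+1}-w_k\in\mathbb Z(x'_k)$ for all $k$.

No causality is required. Safe trajectories exist for every initial state in $C$ and every $\mathbf w$, and finite ones can always be extended. The next proposition is the observation behind the least restrictive scheme of [3].

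**Proposition 1 (Admissible Controllers Are Safe).** Let Assumptions 1 and 2 hold.

(i) An admissible controller that keeps the state in $C$ almost surely produces a safe trajectory almost surely.

(ii) Every admissible controller keeps the state in $C^\infty$ almost surely. If $C^\infty$ is bounded, it satisfies Assumption 2(b).

*Proof.* Let $X$ be closed and $x_{k+1}\in X$ almost surely. The disturbance $w_k$ has support $\mathbb W$ and is independent of $Ax_k+Bu_k$. Hence $Ax_k+Bu_k\in X\ominus\mathbb W$ almost surely. Taking $X=C$ proves (i).

The sets $C^i=\operatorname{Pre}^i(\mathbb R^n)$ are decreasing polyhedra. By the same observation and induction on $i$, almost surely $x_k\in C^i$ for all $i$ and $k$.

The set $C^\infty$ is closed and convex, and contains $\mathbb X_\infty\oplus d\mathbb B$ for small $d$. If it is bounded, the $C^i$ are eventually compact, since otherwise they would share a recession direction. For $x\in C^\infty$, the nested sets $\{Ax+Bu\mid(x,u)\in\mathbb Y\}\cap(C^i\ominus\mathbb W)$ are then nonempty and eventually compact. A common point shows that $x\in\operatorname{Pre}(C^\infty)$. ∎

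## III. Constraint Tightening and Stochastic MPC Algorithm

We tighten the first step constraint $z\in\mathbb Z(x)$ in two ways. One tightening forces progress toward a terminal set. The other acts only near the boundary of $C$ and keeps the successor away from the relative boundary of $\mathbb Z(x)$. We then show that the two are compatible and state the algorithm.

### A. Constraint Tightening

**Proposition 2 (Terminal Set).** Under Assumptions 1 and 2, there are a polytope $\mathbb X_f$ and a number $\rho>1$ such that
$$\mathbb X_\infty\subset\operatorname{int}\mathbb X_f,\qquad A_{cl}\mathbb X_f\oplus\mathbb W\subseteq\mathbb X_f\subseteq C\cap\mathbb X_K, \tag{6a}$$
$$\rho^{-1}(A_{cl}\mathbb X_f\oplus\mathbb W)\oplus(1-\rho^{-1})C\subseteq\mathbb X_f. \tag{6b}$$

*Proof.* Take $d>0$ with $\mathbb X_\infty\oplus d\mathbb B\subset\operatorname{int}(C\cap\mathbb X_K)$. Choose a polytope $\mathbb X_f$ between $\mathbb X_\infty\oplus\frac{1+\lambda}2d\mathbb B$ and $\mathbb X_\infty\oplus d\mathbb B$. Then $A_{cl}\mathbb X_f\oplus\mathbb W$ lies in $\mathbb X_\infty\oplus\lambda d\mathbb B$, a compact subset of $\operatorname{int}\mathbb X_f$. As $C$ is bounded, (6b) holds for $\rho$ close to one. ∎

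Fix any pair $(\mathbb X_f,\rho)$ satisfying (6).

*Level constraint.* For $x\in C$, define
$$\psi(x)=\max\{s\in[0,1]\mid x\in s\mathbb X_f\oplus(1-s)C\}. \tag{7}$$
The feasible pairs $(x,s)$ form the convex hull of $\mathbb X_f\times\{1\}$ and $C\times\{0\}$. Hence $\psi$ is concave and upper semicontinuous. It equals one exactly on $\mathbb X_f$. Since $0\in\mathbb X_f$, it is positive on $\operatorname{int}C$.

The corresponding sets for the nominal successor are
$$\mathbb L_s=s(\mathbb X_f\ominus\mathbb W)\oplus(1-s)(C\ominus\mathbb W),\qquad s\in[0,1].$$
They decrease with $s$. For $a\in[0,1]$, $z\in\mathbb L_s$ and $w\in\mathbb W$,
$$(1-a)\mathbb L_s\oplus a\mathbb L_0=\mathbb L_{(1-a)s},\qquad \psi(z+w)\ge s. \tag{8}$$

*Centering constraint.* For a nonempty compact convex set $Z$ and $\delta\in[0,1)$, let
$$Z^{[\delta]}=\bigcap_{z'\in Z}\big(\delta z'+(1-\delta)Z\big).$$
A point of $Z^{[\delta]}$ can be written as a convex combination in $Z$ that gives weight $\delta$ to any prescribed $z'\in Z$. These sets decrease with $\delta$, and $Z^{[0]}=Z$.

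We use the classical centroid inequality of Minkowski and Radon [13, Sec. 2.3]. If $Z$ has dimension at most $m$ and centroid $b$ in its affine hull, then $b-(z'-b)/m\in Z$ for all $z'\in Z$. Equivalently, $b\in Z^{[1/(m+1)]}$.

*First step constraint.* Choose parameters
$$1<r<\rho,\qquad0<\gamma\le\min\Big\{\frac{1-r/\rho}{2(m+1)},\ \frac1{2\rho}\Big\}. \tag{9}$$
With $s(x)=\min\{1,r\psi(x)\}$ and $\delta(x)=\max\{0,2\gamma-\psi(x)\}$, define
$$\mathbb Z_1(x)=\mathbb Z(x)^{[\delta(x)]}\cap\mathbb L_{s(x)}. \tag{10}$$
Centering acts only in the layer $\{\psi<2\gamma\}$, which does not meet $\mathbb X_f$.

### B. Recursive Feasibility

**Proposition 3 (Compatibility).** $\mathbb Z_1(x)\ne\emptyset$ for every $x\in C$.

*Proof.* Put $\psi=\psi(x)$ and write $x=\psi f+(1-\psi)c$ with $f\in\mathbb X_f$ and $c\in C$. Let $z_f=A_{cl}f\in\mathbb Z(f)$ and pick $z_c\in\mathbb Z(c)$. By convexity of the graph,
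$$\hat z=\psi z_f+(1-\psi)z_c\in\mathbb Z(x).$$
By (6), both $z_f$ and $\bar z=\rho^{-1}z_f+(1-\rho^{-1})z_c$ lie in $\mathbb X_f\ominus\mathbb W$. If $\rho\psi\le1$, then $\hat z=\rho\psi\bar z+(1-\rho\psi)z_c$. Otherwise $\hat z$ lies between $\bar z$ and $z_f$. In both cases $\hat z\in\mathbb L_{\min\{1,\rho\psi\}}$. This proves the claim if $\delta(x)=0$.

Suppose $\delta(x)>0$. Then $\rho\psi<2\gamma\rho\le1$, and $a=(m+1)\delta(x)\le1-r/\rho$. Let $b$ be the centroid of $\mathbb Z(x)$ and set $z=(1-a)\hat z+ab$. Since $b$ can give weight $1/(m+1)$ to any point of $\mathbb Z(x)$, we have $z\in\mathbb Z(x)^{[\delta(x)]}$. Since $b\in\mathbb L_0$, (8) gives $z\in\mathbb L_{(1-a)\rho\psi}\subseteq\mathbb L_{r\psi}$. ∎

### C. Resulting Stochastic MPC Algorithm

*Offline:* Compute $\eta$, $C$, $\mathbb X_f$ and $\rho$. Choose $r$ and $\gamma$ as in (9), and any horizon $T\ge1$.

*Online:* At time $k$, measure $x_k$, evaluate $\psi(x_k)$, and solve
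$$\begin{aligned}
\min_{z,v}\quad&\sum_{l=0}^{T-1}\|v_{l|k}-Kz_{l|k}\|_M^2\\
\text{s.t.}\quad&z_{0|k}=x_k,\qquad z_{l+1|k}=Az_{l|k}+Bv_{l|k},\\
&(z_{l|k},v_{l|k})\in\mathbb Y,\qquad z_{l+1|k}\in C\ominus\mathbb W,\qquad0\le l<T,\\
&z_{1|k}\in\mathbb Z_1(x_k).
\end{aligned} \tag{11}$$
Apply $u_k=v^*_{0|k}$.

In the LQ case, the cost differs from that of [1] only by terms that do not depend on the decision variables.

Problem (11) is feasible on all of $C$. Proposition 3 supplies the first step, and the prediction can be continued because $C\ominus\mathbb W\subseteq C$ and $C$ is RCI. The minimizer is unique by strict convexity. It is Borel in $x_k$ by the measurable minimizer theorem [14, Thm. 14.37], since $\psi$ is upper semicontinuous and the maps $x\mapsto\mathbb Z(x)$, $s\mapsto\mathbb L_s$ and $(Z,\delta)\mapsto Z^{[\delta]}$ have closed graphs and compact values.

The closed loop is thus safe for every $\mathbf w$. In particular, it is recursively feasible and satisfies (2).

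## IV. Properties of the Proposed SMPC Scheme

We first compare the closed loop with all safe trajectories. Stability and a performance bound follow from this comparison. The section ends with a discussion of its sharpness and of unbounded domains.

### A. Settling Time

For $x_0\in C$ and a sequence $\mathbf w$ in $\mathbb W$, let $\tau(x_0,\mathbf w)$ be the first time at which the closed loop is in $\mathbb X_f$. Let $\tau^*(x_0,\mathbf w)$ be the earliest such time over all trajectories from $x_0$ that are safe for $\mathbf w$. Both may be infinite.

**Theorem 1 (Competitive Settling Time).** Let Assumptions 1 and 2 hold, and let the design satisfy (6) and (9). For every horizon $T\ge1$, every $x_0\in C$ and every sequence $\mathbf w$ in $\mathbb W$,
$$\tau^*(x_0,\mathbf w)\le\tau(x_0,\mathbf w)\le\big\lceil\Gamma\,\tau^*(x_0,\mathbf w)\big\rceil,\qquad\Gamma=1+\frac{\ln(1/\gamma)}{\ln r}. \tag{12}$$

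The proof has two steps. The level constraint amplifies any positive value of $\psi$ geometrically. The centering constraint ensures that, whenever some safe trajectory attains a positive level, the closed loop attains a definite fraction of it.

**Lemma 1 (Growth).** In closed loop, $\psi(x_{k+1})\ge\min\{1,r\psi(x_k)\}$. Hence $\psi(x_k)$ is nondecreasing, and $\psi(x_k)>0$ implies
$$\tau\le k+\Big\lceil\frac{\ln(1/\psi(x_k))}{\ln r}\Big\rceil. \tag{13}$$
For $k\ge\tau$, we have $x_k\in\mathbb X_f$, $u_k=Kx_k$ and $\|x_{k+1}\|_{\mathbb X_\infty}\le\lambda\|x_k\|_{\mathbb X_\infty}$.

*Proof.* The growth estimate follows from (8) and (10), and iterating it gives (13).

If $x_k\in\mathbb X_f$, then $\delta(x_k)=0$ and $s(x_k)=1$. By (6a), the prediction $v_{l|k}=Kz_{l|k}$ is feasible. It has zero cost, so it is the minimizer. If $\xi\in\mathbb X_\infty$ is nearest to $x_k$, then $A_{cl}\xi+w_k\in\mathbb X_\infty$, which gives the last inequality. ∎

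**Lemma 2 (Comparison).** Let $(x'_k)$ be safe for $\mathbf w$, with $x'_0=x_0$. The closed loop driven by $\mathbf w$ satisfies
$$\psi(x_k)\ge\gamma^k\psi(x'_k)\qquad\text{for all }k\ge0.$$

*Proof.* Fix $k\ge1$. If $\psi(x_j)>\gamma$ for some $j<k$, then Lemma 1 gives $\psi(x_k)>\gamma\ge\gamma^k\psi(x'_k)$. We may therefore assume that $\delta(x_j)\ge\gamma$ for all $j<k$.

We show by induction on $j\le k$ that
$$x_j=\gamma^jx'_j+(1-\gamma^j)y_j\quad\text{for some }y_j\in C. \tag{14}$$
This is clear for $j=0$. Suppose it holds for some $j<k$. Put $z'=x'_{j+1}-w_j\in\mathbb Z(x'_j)$ and pick $z_y\in\mathbb Z(y_j)$. By convexity of the graph,
$$\tilde z=\gamma^jz'+(1-\gamma^j)z_y\in\mathbb Z(x_j).$$
The optimizer satisfies $z^*_{1|j}\in\mathbb Z(x_j)^{[\gamma]}$. Hence $z^*_{1|j}=\gamma\tilde z+(1-\gamma)z''$ for some $z''\in\mathbb Z(x_j)$. Both $z_y$ and $z''$ lie in the convex set $C\ominus\mathbb W$, so
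$$z^*_{1|j}=\gamma^{j+1}z'+(1-\gamma^{j+1})\bar z\quad\text{with }\bar z\in C\ominus\mathbb W.$$
Adding $w_j$ gives (14) at time $j+1$, with $y_{j+1}=\bar z+w_j$.

Since $\psi$ is concave and nonnegative, (14) at time $k$ proves the claim. ∎

*Proof (Theorem 1).* The closed loop is safe, so $\tau^*\le\tau$. If $k=\tau^*$ is finite, some safe trajectory has $\psi(x'_k)=1$. Lemma 2 gives $\psi(x_k)\ge\gamma^k$, and (13) yields
$$\tau\le k+\Big\lceil\frac{k\ln(1/\gamma)}{\ln r}\Big\rceil=\lceil\Gamma k\rceil.\qquad∎$$

### B. Asymptotic Stability

Let $\mathcal D\subseteq C$ be the region of attraction of the scheme. To describe it, define
$$\mathcal N_L=\{x\in C\mid\tau^*(x,\mathbf 0)\le L\},\qquad\mathcal N=\bigcup_{L\ge1}\mathcal N_L.$$
By (6a), $x\in\mathcal N_L$ if and only if some disturbance-free safe trajectory from $x$ is in $\mathbb X_f$ at time $L$. Each $\mathcal N_L$ is therefore convex.

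**Theorem 2 (Stability with Maximal Region of Attraction).** Under the hypotheses of Theorem 1, $\mathbb X_\infty$ is asymptotically stable in probability, and the following hold.

(i) For every $x_0\in C$, the probability of convergence is at least that of any admissible controller that keeps the state in $C$. If $C^\infty$ is bounded and $C=C^\infty$, this covers all admissible controllers, and $\mathcal D$ contains the region of attraction of each.

(ii) $\operatorname{int}C\subseteq\mathcal D\subseteq\mathcal N$. From $\operatorname{int}C$, the closed loop converges for every $\mathbf w$. From $C\setminus\mathcal N$, no safe trajectory converges for any $\mathbf w$. If $\mathbb P\{w_0\in\operatorname{ri}\mathbb W\}=1$, then $\mathcal D=\mathcal N$.

(iii) Suppose that $\mathbb W$ has nonempty interior, or that $C$ is a polytope with all vertices in $\mathcal N$. Then $\mathcal D=C$, and there are $c>0$ and $\mu\in(0,1)$ such that
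$$\mathbb E\Big\{\sup_{j\ge k}\|x_j\|_{\mathbb X_\infty}^2\Big\}\le c\,\mu^k\|x_0\|_{\mathbb X_\infty}^2\qquad\forall x_0\in C,\ k\ge0. \tag{15}$$
In the first case, if $\sigma\in(0,1]$ satisfies $\sigma C\subseteq\mathbb W$, then
$$\mathbb E\,\tau\le\frac1{p_0}+\Big\lceil\frac{\ln(2/\sigma)}{\ln r}\Big\rceil\qquad\forall x_0\in C. \tag{16}$$

The bound (16) waits for one moderate disturbance, whereas the arguments in [1] and [4] wait for an uninterrupted run of favorable ones. The proof needs a lemma that relates different disturbance sequences.

**Lemma 3 (Change of Disturbance).**

(a) If $x_0\in\mathcal N_L$, $\theta\in(0,1)$ and $w_0,\dots,w_{L-1}\in(1-\theta)\mathbb W$, then $\psi(x_L)\ge\theta\gamma^L$.

(b) If $\tau^*(x_0,\mathbf w)<\infty$ for some $\mathbf w$, then $x_0\in\mathcal N$.

*Proof.* A convex combination of safe trajectories is safe for the same combination of their disturbance sequences.

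For (a), give weight $\theta$ to a disturbance-free safe trajectory from $x_0$ that is in $\mathbb X_f$ at time $L$. Give weight $1-\theta$ to any safe trajectory from $x_0$ for the disturbances $w_k/(1-\theta)$, $k<L$. The combination is safe for $\mathbf w$ up to time $L$, where its level is at least $\theta$. Apply Lemma 2.

For (b), let $L=\tau^*(x_0,\mathbf w)$. Since $0\in\operatorname{ri}\mathbb W$, there is $\theta\in(0,1)$ with $-\theta w_k/(1-\theta)\in\mathbb W$ for all $k<L$. Give weight $\theta$ to the fastest safe trajectory for $\mathbf w$, and weight $1-\theta$ to a safe trajectory from $x_0$ for these reflected disturbances. The combination is disturbance-free and has level at least $\theta$ at time $L$. Lemmas 1 and 2 give $\tau(x_0,\mathbf 0)<\infty$. ∎

*Proof (Theorem 2).* By Lemma 1, the distance to $\mathbb X_\infty$ contracts on its neighborhood $\mathbb X_f$ for every $\mathbf w$. This gives stability. It also shows that the closed loop converges if and only if $\tau<\infty$.

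(i) By Proposition 1, the competing trajectory is almost surely safe. If it is safe and converges, it enters $\mathbb X_f$, so $\tau^*<\infty$. By Theorem 1, the closed loop converges along the same sequence. Proposition 1(ii) gives the statement for $C^\infty$.

(ii) On $\operatorname{int}C$ we have $\psi>0$, so (13) applies with $k=0$. Lemma 3(b) gives the statement on $C\setminus\mathcal N$, and hence $\mathcal D\subseteq\mathcal N$. If $x_0\in\mathcal N_L$ and $w_0,\dots,w_{L-1}\in\operatorname{ri}\mathbb W$, then Lemma 3(a) applies with some $\theta>0$. By (13), $\tau<\infty$.

(iii) First let $\sigma C\subseteq\mathbb W$. If $w_k\in\frac12\mathbb W$, then
$$x_{k+1}+\tfrac\sigma2C\subseteq z^*_{1|k}+\mathbb W\subseteq C.$$
Comparing support functions gives $x_{k+1}\in(1-\frac\sigma2)C$. Since $0\in\mathbb X_f$, we get $\psi(x_{k+1})\ge\sigma/2$. The first such time $k+1$ is geometrically distributed with mean $1/p_0$, so (13) gives (16).

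Next let $C$ be a polytope with vertices in $\mathcal N$. By convexity, $C=\mathcal N_L$ for some $L$. Divide time into blocks of length $L$. Independently and with probability $p_0^L$, a block has all its disturbances in $\frac12\mathbb W$. By Lemma 3(a), the level at the end of such a block is at least $\gamma^L/2$.

In both cases, with $L=1$ in the first, (13) gives a constant $k_0$ such that
$$\mathbb P\{\tau>iL+k_0\}\le(1-p_0^L)^i\qquad\forall x_0\in C,\ i\ge1. \tag{17}$$
Hence $\mathcal D=C$.

For $x_0\in\mathbb X_f$, (15) follows from Lemma 1. Otherwise $\|x_0\|_{\mathbb X_\infty}\ge d$, where $d>0$ satisfies $\mathbb X_\infty\oplus d\mathbb B\subseteq\mathbb X_f$. By Lemma 1, the left side of (15) is at most
$$(\operatorname{diam}C)^2\big(\lambda^k+\mathbb P\{\tau>k/2\}\big).$$
Together with (17), this proves (15). ∎

The comparison of settling times carries over to the transient cost.

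**Corollary 1 (Performance).** Under the hypotheses of Theorem 1, there is $c>0$ such that
$$\mathcal R_t\le c\,(1+\mathcal R'_t)\qquad\forall x_0\in C,\ t\ge1,$$
where $\mathcal R'_t$ belongs to any admissible controller that starts at $x_0$ and keeps the state in $C$. Moreover, $\mathcal R_t/t\to0$ for $x_0\in\mathcal D$, and $\sup_t\mathcal R_t<\infty$ in the cases of Theorem 2(iii).

*Proof.* The applied input minimizes $\|v-Kx_k\|_M$ subject to $Gv\le g$ and $Bv=z^*_{1|k}-Ax_k$. By Hoffman's bound [15], a consistent linear system with fixed matrices has a solution of norm at most a constant times that of its right-hand side. The inputs are therefore uniformly bounded. Lemma 1 gives
$$\mathcal R_t\le c_1\,\mathbb E\min\{\tau,t\}.$$
Dominated convergence and (17) prove the last two claims.

Let $(x'_k,u'_k)$ be the competing trajectory. Define $\xi_{k+1}=A_{cl}\xi_k+w_k$ with $\xi_0=0$, so that $\xi_k\in\mathbb X_\infty$. The difference $x'_k-\xi_k$ is the state of a Schur stable system driven by $u'_k-Kx'_k$. With $d$ as above, almost surely
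$$d^2\min\{\tau^*,t\}\le\sum_{k<t}\|x'_k-\xi_k\|^2\le c_2\Big(\|x_0\|^2+\sum_{k<t}\|u'_k-Kx'_k\|_M^2\Big).$$
By Theorem 1, $\min\{\tau,t\}\le\lceil\Gamma\rceil\min\{\tau^*,t\}$. Taking expectations and using that $C$ is bounded proves the first claim. ∎

In the LQ case, (4) now shows that the scheme attains the unconstrained optimal average cost $\mathbb E\|w_0\|_P^2$ whenever any of these controllers does.

### C. Discussion: Sharpness and Unbounded Domains

The conditions (9) involve only $m$ and $\rho$. For fixed $\rho$ and large $m$, they allow $r=(1-1/\ln m)\rho$ and $\gamma=1/(2(m+1)\ln m)$. Then
$$\Gamma=(1+o(1))\frac{\ln m}{\ln\rho}\qquad(m\to\infty).$$
Neither the order nor the leading constant can be improved.

**Theorem 3 (Lower Bound).** For every $m\ge1$ and $\rho>1$, there is a problem with $m$ inputs and LQ-optimal $K$ that satisfies Assumptions 1 and 2 and (6), and has the following property. For every integer $L\ge1$, there is $x_0\in C$ such that each controller with $(x_k,u_k)\in\mathbb Y$ along all disturbance sequences needs at least
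$$\Big(1+\frac{\ln m}{\ln\rho}\Big)L$$
steps to reach $\mathbb X_f$ along some sequence $\mathbf w$ with $\tau^*(x_0,\mathbf w)\le L$.

*Proof.* Let $x=(a,b)\in\mathbb R^{2m}$, with $a_{k+1}=u_k+\tilde w_k$ and $b_{k+1}=a_k$. Let $\tilde w_k$ be uniform on $[-\frac12,\frac12]^m$. In the shifted variables $y=a+\frac32\mathbf 1$, $v=u+\mathbf 1$ and $\omega=\tilde w+\frac12\mathbf 1$,
$$y_{k+1}=v_k+\omega_k,\qquad\omega_k\in[0,1]^m.$$
Define $\mathbb Y$ by
$$v\in[0,2]^m,\qquad\frac1m\sum_i[v]_i\le\rho\,[y]_j\quad(j=1,\dots,m).$$
Since $Ax+Bu=(u,a)$, this has the form (3) for any $\varepsilon$ and suitable $H$ and $h$.

For $Q=I$ and $R=I$, the LQ gain is $K=0$. Thus $\mathbb X_\infty=[-\frac12,\frac12]^{2m}$ and $\mathbb X_K=\{y\ge\rho^{-1}\mathbf 1\}$. The box $C=[-\frac32,\frac32]^{2m}$ is RCI, using $v=0$. Take $\mathbb X_f=C\cap\mathbb X_K$. The set $A_{cl}\mathbb X_f\oplus\mathbb W$ lies in $C\cap\{y\ge\mathbf 1\}$, and $y\ge0$ on $C$. Hence (6) holds.

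Put $q_k=(m\rho)^{k-L}/\rho$, and start from $y_0=q_0\mathbf 1$, $b_0=0$. Given the controller's input $v_k$, let $i_k$ index a smallest entry and choose $\omega_k=\mathbf 1-e_{i_k}$. Then
$$\min_j[y_{k+1}]_j\le[v_k]_{i_k}\le\rho\min_j[y_k]_j.$$
Reaching $\mathbb X_f$ at time $k$ therefore requires $\rho^kq_0\ge1/\rho$, that is, $\rho^k\ge(m\rho)^L$.

For the same disturbances, use $v'_k=q_{k+1}e_{i_k}$ for $k<L$. Then $y'_{k+1}$ has entry $q_{k+1}$ at position $i_k$ and ones elsewhere. Thus $\min_j[y'_k]_j=q_k$ for $k\le L$, and the constraints hold because $q_{k+1}/m=\rho q_k$. Since $v'_k\in[0,2]^m$, the trajectory is safe. It is in $\mathbb X_f$ at time $L$. ∎

If $C^\infty$ is unbounded, it cannot be used as $C$. Compact sets are nevertheless sufficient, up to the boundary of the best possible region. The next result extends the convergence of backward reachable sets, treated for compact constraints in [9], to this setting.

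**Proposition 4 (Unbounded Domains).** Let Assumptions 1 and 2(a) hold. Let $\mathcal D_{\max}$ be the set of states from which some admissible controller converges almost surely. Every compact subset of $\operatorname{int}\mathcal D_{\max}$ lies in the interior of a polytope $C$ satisfying Assumption 2(b). With this $C$, the scheme converges from that subset for every disturbance sequence.

*Proof.* Write $D=\mathcal D_{\max}$. By Fubini's theorem, a controller that converges almost surely from $x_0$ has $x_1\in D$ for almost every $w_0$. Hence $D\subseteq\operatorname{Pre}(\overline D)$.

As in Proposition 2, choose a polytope $F\subset\operatorname{int}\mathbb X_K$ with $\mathbb X_\infty\subset\operatorname{int}F$ and $A_{cl}F\oplus\mathbb W\subseteq F$. Let $\mathcal B=\bigcup_i\operatorname{Pre}^i(F)$, an increasing union of polyhedra. Every compact subset of $\operatorname{int}\mathcal B$ lies in the interior of a polytope with vertices in $\mathcal B$, and so in some $\operatorname{Pre}^i(F)$.

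*Step 1: $\operatorname{Pre}(\overline{\mathcal B})\subseteq\overline{\mathcal B}$.* Let $(x,u)\in\mathbb Y$, and let $z=Ax+Bu$ satisfy $z+\mathbb W\subseteq\overline{\mathcal B}$. We have $(0,0)\in\mathbb Y$ and $\mathbb W\subset\operatorname{int}\mathcal B$. For $\theta\in(0,1)$, convexity gives $\theta(x,u)\in\mathbb Y$ and $\theta z+\mathbb W\subset\operatorname{int}\mathcal B$. Hence $\theta x\in\mathcal B$. Let $\theta\to1$.

*Step 2: $(1-\beta)F\oplus\beta D\subseteq\mathcal B$ for some $\beta\in(0,1)$.* Choose $\beta$ so small that
$$F\oplus(-\beta\mathbb X_\infty)\subseteq(1-\beta)\mathbb X_K.$$
Let $f\in F$ and $x'_0\in D$. Fix one sample path $(x'_k,u'_k)$ in $\mathbb Y$ that enters $F$, with disturbances $\mathbf w'$, and switch it to $u=Kx$ on entry. Define $\xi'_{k+1}=A_{cl}\xi'_k+w'_k$ with $\xi'_0=0$. Then $\xi'_k\in\mathbb X_\infty$ and $x'_k-\xi'_k\to0$.

For an arbitrary $\mathbf w$, let $f_{k+1}=A_{cl}f_k+w_k$ with $f_0=(1-\beta)f$, so that $f_k\in F$. Set
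$$x_k=f_k-\beta\xi'_k+\beta x'_k,\qquad u_k=K(f_k-\beta\xi'_k)+\beta u'_k.$$
This pair solves (1), is causal in $\mathbf w$, and lies in $\mathbb Y$ by convexity. Also,
$$\|x_k\|_{\mathbb X_\infty}\le\lambda^k\|f_0\|+\beta\|x'_k-\xi'_k\|,$$
which tends to zero uniformly in $\mathbf w$. Hence $x_0=(1-\beta)f+\beta x'_0\in\mathcal B$.

*Step 3: $D\subseteq\overline{\mathcal B}$.* Suppose $(1-\theta)X\oplus\theta D\subseteq\overline{\mathcal B}$ for some set $X$ and $\theta\in[0,1)$. Convexity of $\mathbb Y$ and Step 1 give
$$(1-\theta)\operatorname{Pre}(X)\oplus\theta D\subseteq\operatorname{Pre}\big((1-\theta)X\oplus\theta\overline D\big)\subseteq\overline{\mathcal B}.$$
Thus the inclusion for $X=F$ implies the inclusion for $X=\mathcal B$. By Step 2, it then holds for $X=F$ with $1-\theta$ replaced by $(1-\beta)(1-\theta)$. Starting from $\theta=0$ and iterating sends $\theta$ to one, which proves the claim. Since $\mathcal B$ is convex, $\operatorname{int}D\subseteq\operatorname{int}\mathcal B$.

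*Step 4: construction of $C$.* Enclose the given compact set in the interior of a polytope $\Omega_i\subseteq\operatorname{Pre}^i(F)$, with $i\ge1$. For each vertex, choose an admissible input whose successors all lie in $\operatorname{Pre}^{i-1}(F)$. These successors form a bounded set, so they lie in a polytope $\Omega_{i-1}\subseteq\operatorname{Pre}^{i-1}(F)$. Continue down to $\Omega_0=F$. The convex hull of $\Omega_0\cup\dots\cup\Omega_i$ is the required RCI polytope. The last claim follows from Theorem 2(ii). ∎

## V. Implementation and Example

We describe the online computations for polytopic sets and then compare the scheme with that of [1].

### A. Solving the Online Problem

Let $C=\{x\mid H_Cx\le h_C\}$ and $\mathbb X_f=\{x\mid H_fx\le h_f\}$. The level is the value of the linear program
$$\psi(x)=\max_{s\in[0,1],\,f}\{s\mid H_ff\le sh_f,\ H_C(x-f)\le(1-s)h_C\}.$$
The constraint $z\in\mathbb L_s$ has the same form, with $h_f$ and $h_C$ tightened by the support function of $\mathbb W$. It adds $n$ variables, and no Minkowski sum has to be computed.

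Write $\mathbb Z(x)=\{z\mid Ez\le b(x)\}$, with $E$ fixed and $b$ affine. Directly from the definition, $z\in\mathbb Z(x)^{[\delta]}$ if and only if
$$[b(x)-Ez]_j\ge\delta\max_{z'\in\mathbb Z(x)}[b(x)-Ez']_j\qquad\text{for all }j.$$
Each constraint must retain a fraction of its largest possible slack. This resembles the fraction-to-the-boundary rule of interior point methods. The maxima are linear programs in $m$ variables, and are needed only when $\psi(x)<2\gamma$.

Problem (11) is thus a quadratic program with fixed matrices and a state-dependent right-hand side.

### B. Example

Lemma 3 of [1] uses a positive probability that the shifted candidate is feasible. Proposition 3 of [1] establishes this for the tightened state, input and terminal constraints, but not for the first step constraint. The following example shows that this cannot be omitted: Theorem 2 of [1] needs a further hypothesis, such as candidate feasibility for that constraint as well.

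For small $\nu>0$, let
$$A=\begin{bmatrix}2&0&0\\0&0&\nu\\0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\1&0\\0&0\end{bmatrix},\qquad w=\operatorname{diag}(\nu,1,\nu)\,\omega.$$
The entries of $\omega$ are independent centered Gaussians with standard deviation $\nu$, truncated to $[-1.9,1.9]$. Impose $\|u\|_\infty\le3$ and the six single chance constraints for
$$|[x]_1|\le1,\qquad|[x]_2|\le2,\qquad|[x]_3|\le2,$$
with a common level in $(0,1)$. Denote the resulting one-step bounds on $|[z]_i|$ by $\bar\eta_i$. Let $Q=\operatorname{diag}(3,1,1)$ and $R=\operatorname{diag}(1,36)$.

For the scheme of [1], fix its levels $\varepsilon_u,\varepsilon_f\in(0,1)$ and use either of its two tightenings. As confidence region for $\omega$, take the centered cube of probability $1-\varepsilon_f$.

*The assumptions of [1] hold.* As $\nu\to0$, the LQ data converge to
$$P=\operatorname{diag}(12,2,1),\qquad Kx=\big(-\tfrac32[x]_1,\,-\tfrac18[x]_1\big),\qquad A_{cl}x=\big(\tfrac38[x]_1,\,-\tfrac32[x]_1,\,[x]_2\big).$$
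The set $\mathbb X_\infty$ converges to $\{0\}\times[-1.9,1.9]^2$. By Chebyshev's inequality and Schur stability, the state, input and terminal tightenings are $O(\nu)$ for normalized rows, uniformly in the prediction step.

The limit of $\mathbb X_\infty$ lies in the interior of both the state constraint set and the limiting set $\mathbb X_K$. The construction of Proposition 2 therefore gives a terminal polytope that is valid for all small $\nu$. Any larger terminal set may be used instead. Since $A$ is invertible and the constraints are bounded, $C^\infty$ and the feasible region of [1] are compact. Hence [1, Assumptions 1 and 2] hold.

*The scheme of [1] does not converge.* Every feasible state has $|[x]_2|\le\bar\eta_3$. The first step constraint therefore implies $|[z_{1|k}]_2|\le\bar\eta_3-1.9$. Up to a constant in the cost, a relaxation of the online problem of [1] is thus
$$\min_v\ \|v\|_R^2+\|z\|_P^2\quad\text{s.t.}\quad z=Ax+Bv,\quad|[z]_1|\le\bar\eta_1,\quad|[z]_2|\le\bar\eta_3-1.9. \tag{18}$$
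The two costs agree when the remaining inputs are $v_{l|k}=Kz_{l|k}$.

Consider states in
$$O=[0.25,1.1]\times[-\bar\eta_3,\bar\eta_3]\times[-2.1,2.1].$$
In the variables $([z]_1,[z]_2)$, problem (18) is strictly convex with box constraints. Its minimizer converges as $\nu\to0$, uniformly on bounded sets of states. In the limit $|[v]_1|\le0.1$, and minimizing over $[v]_2$ gives
$$[z]_1=\min\big\{1,\ \tfrac34(2[x]_1+[v]_1)\big\}\in[0.3,1],\qquad|[v]_2|\le2.$$
For small $\nu$, the minimizer therefore satisfies all one-step constraints and $z+\mathbb W\subseteq O$.

Continue this prediction with $v_{l|k}=Kz_{l|k}$. In the limit, the state constraints for $l\ge2$ and the input constraints for $l\ge1$ hold with slack at least $1/2$. The prediction also tends to zero, uniformly on $O$. For small $\nu$ and all large $T$, it thus satisfies all tightened constraints, including the terminal one.

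It follows that $O$ is robustly invariant under first inputs of feasible predictions. So $O$ lies in the largest such set, which is the feasible region $C^\infty_{T,x}$ of [1]. The prediction then also satisfies the first step constraint. It attains the value of the relaxation (18), so it is the optimizer. The closed loop of [1] never leaves $O$, although $O$ has positive distance from $\mathbb X_\infty$. At each step it plans a large value of $[u]_1$ for the next step, which the first step constraint then forbids.

*The proposed scheme converges.* The set $\mathbb W$ has nonempty interior. Theorem 2(iii) applies with $C=C^\infty$, or with the convex hull of $O$ and the terminal polytope. For every horizon, including $T=1$, it gives almost sure convergence and the exponential bound (15) from all of $O$.

## VI. Conclusions and Future Work

Two state-dependent tightenings of the first step constraint make an SMPC scheme converge along every disturbance sequence on which some safe trajectory converges. Its settling time is within an explicit factor of the best safe one in hindsight. For a fixed contraction parameter, this factor is asymptotically optimal in the number of inputs. When the maximal RCI set is bounded, the least restrictive feasible region and the largest possible region of attraction in probability are obtained together, for any horizon.

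Bounded disturbances and the interior condition of [1] are retained. The set $C$ must be computed offline, which can be expensive. The level constraint can also raise the transient cost, and the constant in Corollary 1 has not been optimized. Open questions include the best factor for a small number of inputs and the extension to parametric uncertainty.

## References

[1] M. Lorenzen, F. Dabbene, R. Tempo, and F. Allgöwer, "Constraint-tightening and stability in stochastic model predictive control," *IEEE Trans. Autom. Control*, vol. 62, 2017. Statements and numbering refer to arXiv:1511.03488.

[2] B. Kouvaritakis, M. Cannon, S. V. Raković, and Q. Cheng, "Explicit use of probabilistic distributions in linear predictive control," *Automatica*, vol. 46, 2010.

[3] M. Korda, R. Gondhalekar, J. Cigler, and F. Oldewurtel, "Strongly feasible stochastic model predictive control," in *Proc. CDC–ECC*, 2011.

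[4] D. Muñoz-Carpintero and M. Cannon, "Convergence of stochastic nonlinear systems and implications for stochastic model predictive control," arXiv:1908.00483, 2019.

[5] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne, "Closed-loop analysis of linear stochastic MPC with risk-averse constraints," arXiv:2604.11183, 2026.

[6] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[7] S. Grammatico and G. Pannocchia, "Achieving a large domain of attraction with short-horizon linear MPC via polyhedral Lyapunov functions," in *Proc. ECC*, 2013.

[8] H.-N. Nguyen, P.-O. Gutman, S. Olaru, and M. Hovd, "Implicit improved vertex control for uncertain, time-varying linear discrete-time systems with state and control constraints," *Automatica*, vol. 49, 2013.

[9] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," arXiv:2207.04726, 2022.

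[10] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[11] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate, "On the guarantees of minimizing regret in receding horizon," arXiv:2306.14561, 2023.

[12] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
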